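# A Spectral-Gap Dichotomy for Compositional Learning: When Gradient Training Beats the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU target can be statistically easy and still cost the neural tangent kernel (NTK) exponentially many samples. Which such targets can gradient training learn? We answer this for every bounded target on the circle. Our model is finite-precision training with a random first layer, an arbitrary architecture above it, and arbitrary step sizes. The deciding quantity is the *spectral leap* $\Lambda$, which measures the widest multiplicative gap in the target's spectrum below its bandwidth $k$. Up to polynomial equivalence, learning in $T$ steps costs $\Lambda+k^{1/T}$, whereas the NTK pays $k$. In particular, no architecture learns the depth-$L$ sawtooth with budget below $2^{L/10}$. A sum of sawtooths whose largest gap in depth is $\Delta$ costs $2^{\Theta(\Delta+L/T)}$. The general upper bound uses an architecture fitted to the target. On folding networks with arbitrary Lipschitz readouts, one procedure attains it without knowing the target.

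## 1 Introduction

The NTK (Jacot et al., 2018) describes a network whose features stay fixed during training. On the circle it is a Sobolev kernel, so its cost grows polynomially with frequency. A depth-$L$ ReLU network can have frequency exponential in $L$. Ganguli and Constantinescu (2026) drew the consequence: on the sawtooth of Telgarsky (2016) the NTK needs exponentially many samples, although the minimax sample complexity of the architecture class is polynomial.

Training need not find a minimax estimator. In their experiments every optimizer stalled on the sawtooth at the constant predictor, and they asked which compositional targets gradient methods can learn. We study this question in the following form: *on which targets can training do superpolynomially better than the NTK, and how many steps does it need?*

**A third notion of complexity.** A network with a random first layer does not know the exact scale or origin of its input. To reproduce frequency $k$, it must find both to accuracy about $1/k$. Suppose it knows them to accuracy $1/t$. Frequencies far below $t$ are insensitive to the remaining error, and frequencies far above $t$ average out of every gradient. Only frequencies near $t$ help. Training must therefore climb the spectrum, and it stops at the first wide gap. Neither the highest frequency of a target nor the size of its smallest network detects such a gap.

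**Contributions.**

1. **The optimal risk of training, for every target.** It equals the Fourier energy beyond an explicit frequency, up to a polynomial change of budget (Theorem 3). The cost of learning in $T$ steps is polynomially equivalent to $\Lambda+k^{1/T}$ (Corollary 5).
2. **The boundary among compositional targets.** The sawtooth is exponentially hard for every architecture (Corollary 6). Sums of sawtooths range from polynomial to exponential cost (Corollary 7). One target-independent procedure is polynomially optimal on a class of folding networks that contains them (Theorem 8).
3. **Stochastic gradients.** With a modified spectrum, the characterization extends to other losses and to noisy SGD with small batches (Proposition 9). Under a lattice assumption, the sawtooth stays hard for multi-epoch training on a fixed sample (Proposition 10).

**What is new.** Earlier lower bounds for oscillatory targets show that training never gets started. Ours let training start, anneal its step size, and learn exponentially high frequencies. They then locate where it stops, and a matching upper bound shows that the location is right. They apply to a single fixed target, even if the upper layers were designed for it.

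**Roadmap.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the main theorem, Section 5 applies it, and Section 6 discusses its scope. Proofs that the main text outlines or omits are given in full in the supplement.

## 2 Related Work

**Oscillatory targets.** Malach and Shalev-Shwartz (2019) proposed that gradient descent succeeds only when shallow networks approximate the target. Malach et al. (2021) proved a weak-learning version and applied it to the sawtooth. They allow exact gradients, but require the gradient near initialization to be Lipschitz in the input. They leave ReLU networks and SGD open. We assume noise and need no regularity of the network. Shamir (2018) and Takhanov et al. (2023) prove hardness for *families* of periodic functions with an unknown frequency.

**Symmetry.** An equivariant algorithm that learns one target learns its whole orbit (Ng, 2004; Shamir, 2018). Abbe and Boix-Adserà (2022) combine this with the comparison to an uninformative run of Abbe and Sandon (2020). They characterize *weak* learnability on high-dimensional cubes and spheres, and use a cryptographic assumption to treat SGD. Theirs is the closest earlier work, and we follow its strategy. Its groups are compact, and their orbits are too small to give hardness in dimension one. We use an approximate symmetry under the affine group, localized at an arbitrary scale, and obtain the optimal risk.

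**Staircases.** The leap of Abbe, Boix-Adserà and Misiakiewicz (2022, 2023) counts the coordinates that must be found at once. Our terminology follows theirs. Ren, Wang and Lee (2026) learn hierarchical Boolean spectra by combining frequencies already found, and Theorem 8 uses the same kind of search. Label transformations play the same role in Proposition 9 as in the generative exponent of Damian et al. (2024).

**Registration.** Coarse-to-fine alignment goes back to Lucas and Kanade (1981); see Lefébure and Cohen (2001) for a convergence analysis. Our general upper bound is a quantitative instance of that method.

## 3 Setup

We identify the circle with $[0,1)$. As in Ganguli and Constantinescu (2026), networks read the scalar coordinate $x$, which is uniformly distributed. A target is a measurable $1$-periodic function $f:\mathbb R\to[-1,1]$, with Fourier coefficients $\hat f(k)$. We write $\tilde x=(x,1)^\top$, and $\|\cdot\|$ for the $L^2[0,1]$ norm. Constants $c,C$ are absolute, and the budget $B$ exceeds an absolute constant.

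**Training at finite precision.**

**Definition 1 (Training procedure).** A procedure with budget $B$ and $1\le T\le B$ steps has a first layer $z=U\tilde x\in\mathbb R^m$ with $m\le B$. For $i=0,\dots,T$ it does the following.

1. *Update.* It chooses $V_i\in\mathbb R^{m\times2}$ with $\mathbb E\|V_i\|_F\le B$, and arbitrary real numbers $c_{i0},\dots,c_{ii}$. The first layer becomes
$$U_i=\sum_{j\le i}c_{ij}W_j,\qquad W_j=V_j+\Xi_j/B .$$
2. *Observation, if $i<T$.* It chooses measurable maps $\psi_0(z,x),\psi_1(z,x)$ into the unit ball of a Euclidean space of any dimension. They are $1$-Lipschitz in $x$ and arbitrary in $z$. It receives
$$\int_0^1\big(\psi_0(U_i\tilde x,x)+f(x)\,\psi_1(U_i\tilde x,x)\big)\,dx+\xi_i/B .$$

Finally it chooses $H:\mathbb R^m\to[-1,1]$ and predicts $H(U_T\tilde x)$. The $\Xi_i$ and $\xi_i$ are independent standard Gaussians that the procedure does not see. Every choice may depend on private coins and earlier observations.

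The risk is $\mathcal R(f)=\mathbb E\|H(U_T\tilde x)-f\|^2$. Its infimum over procedures is $\mathcal R^\star(f;B,T)$. A procedure with budget $B$ can be run at any budget $B'\ge2B$ by adding private noise.

The definition contains the usual noisy gradient descent,
$$\theta\leftarrow(1-\lambda_i)\theta+\eta_i\big(\mathbb E[(y-N_\theta)\,\Pi_{R_i}\nabla_\theta N_\theta]+\varsigma R_i\,\xi\big),\qquad 2/B\le\varsigma\le1 .$$
Here $\Pi_R$ clips to norm $R$, and $N_\theta$ is any $[-1,1]$-valued network whose first-layer weights and biases start i.i.d. Gaussian. To see this, take $\psi_1=\Pi_{R_i}\nabla N_\theta/R_i$ and $\psi_0=-N_\theta\psi_1$. At fixed $z$, the input enters only through the block $\partial_zN\,\tilde x^\top$, so $\psi_1$ is $1$-Lipschitz in $x$. Then split the gradient noise among $\xi_i$, $\Xi_{i+1}$ and private coins.

Depth, activations, step sizes and weight norms are unrestricted. Momentum and frozen first layers are choices of $c_{ij}$. Adam and quasi-Newton directions computed from the noisy gradients are also covered, provided first-layer updates carry the stated noise. This noise is *relative* to the step size, so annealing can make the weights exponentially precise.

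**Spectral quantities.**

**Definition 2 (Leap and reach).** For $t\ge1$, the energy beyond $t$ and the energy near $t$ are
$$\operatorname{tail}_f(t)=\sum_{|k|>t}|\hat f(k)|^2,\qquad e_f(t)=\sum_{k\ne0}|\hat f(k)|^2\min\Big\{\frac{|k|}{t},\frac{t}{|k|}\Big\}.$$
The *bandwidth* and the *spectral leap* at accuracy $\epsilon$ are
$$k_\epsilon=\min\{t\ge1:\operatorname{tail}_f(t)\le\epsilon\},\qquad \Lambda_\epsilon=\sup_{1\le t<k_\epsilon}\frac1{e_f(t)},$$
with $\Lambda_\epsilon=1$ if $k_\epsilon=1$. The *reach* $K_f(M,T)$ is the least $t\in[M,M^T]$ with $e_f(t)\le1/M$, or $M^T$ if there is none.

Since $\|f\|\le1$, the definition gives
$$M\le t<K_f(M,T)\quad\Longrightarrow\quad\sum_{t/(2M)\le|k|\le2Mt}|\hat f(k)|^2\ge\frac1{2M}.\tag{1}$$

**A witness.** Let $\tau$ be the $1$-periodic tent with $\tau(0)=0$ and $\tau(1/2)=1$. The depth-$L$ sawtooth is $g_L(x)=\tau(2^{L-1}x)$. It has variance $1/12$. Its nonzero frequencies are $j2^{L-1}$ for odd $j$, with coefficients of modulus $2/(\pi j)^2$.

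**A background fact.** The RKHS of the NTK with biases, at fixed depth, is $H^1$ (Bietti and Bach, 2021). Its sample complexity is therefore polynomially equivalent to $k_\epsilon$, up to powers of $1/\epsilon$ and constant changes in $\epsilon$. In one direction, the truncation of $f$ at $k_\epsilon$ has $H^1$ norm $O(k_\epsilon)$, and standard ridge bounds apply. In the other, a ridge solution has no larger RKHS norm than the piecewise-linear interpolant of its $n$ samples. That norm is $\operatorname{poly}(n)$ with high probability, so the solution has energy at most $\operatorname{poly}(n)/t^2$ beyond $t$.

## 4 The Optimal Risk of Gradient Training

**Theorem 3 (Optimal risk, for every target).** Let $M=\lfloor B^{1/60}\rfloor$. For every target $f$ and every $1\le T\le B$,
$$\operatorname{tail}_f\big(K_f(B^{27},T)\big)-\frac CB\ \le\ \mathcal R^\star(f;B,T)\ \le\ \operatorname{tail}_f\big(K_f(M,T)\big)+\frac CM .$$
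Moreover, every procedure satisfies, for every $t\ge1$,
$$\mathcal R(f)\ge\operatorname{tail}_f(t)-C\Big(B^2\sqrt{e_f(t)}+\frac{B^3}{t}+\frac1{\sqrt t}\Big).\tag{2}$$

*Proof outline.* For $a\in\mathbb R^2$ put $f_a(x)=f(x+\langle a,\tilde x\rangle)$.

*Lower bound.* The risk on $f_a$ is within $CB^3|a|$ of the risk on $f$, however fast $f$ oscillates. So we may replace $f$ by $f_a$ with $a$ Gaussian of size $1/t$. Every bounded statistic then has variance $O(e_f(t))$ over $a$. At a gap, training learns almost nothing about $a$, which gives (2). A perturbation with $T+1$ nested scales shows that each step resolves only one of them.

*Upper bound.* We train one neuron whose activation is a smoothed copy of $f$. Energy near the smoothing scale makes the loss well conditioned in the neuron's weight and bias. One preconditioned step improves their accuracy by a factor $M$, after which we smooth less. ∎

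**Remark 4 (Plain gradient steps).** Preconditioning is needed only for the optimal step count. Noisy gradient descent on the square loss, with scheduled smoothing and step sizes, reaches the same risk in $M^{16}T$ steps (Step U4). The smoothed activations and their rescaled derivatives are Gaussian averages of $f$. Sampling evaluates them to accuracy $1/B$ with $\operatorname{poly}(B)$ calls to $f$.

## 5 When Training Beats the NTK

**Corollary 5 (The dichotomy).** Let $0<\epsilon<1$ and $\Gamma=\max\{\Lambda_\epsilon,k_\epsilon^{1/T}\}$.

(a) If $B\ge C\max\{\Gamma,T,1/\epsilon\}^{60}$, then $\mathcal R^\star(f;B,T)\le2\epsilon$.

(b) If $B\ge\max\{T,C/\epsilon\}$ and $\mathcal R^\star(f;B,T)\le\epsilon/2$, then $B\ge\Gamma^{1/54}$.

In particular, let $f_L$ be targets computed on $[0,1)$ by ReLU networks of depth $L$ and polynomial width. They are learnable to every accuracy $\epsilon$ with budget $\operatorname{poly}(L,1/\epsilon)$ if and only if $\Lambda_\epsilon(f_L)\le\operatorname{poly}(L,1/\epsilon)$.

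*Proof.* In (a) we have $M>\Lambda_\epsilon$ and $M^T\ge k_\epsilon$. Hence $K_f(M,T)\ge k_\epsilon$, and Theorem 3 applies.

In (b) put $N=B^{27}$ and $K=K_f(N,T)$. Theorem 3 gives $\operatorname{tail}_f(K)\le3\epsilon/4$, so $k_\epsilon\le K\le N^T$. Let $1\le t<k_\epsilon$.

- If $t\ge N$, then $e_f(t)>1/N$.
- If $t<N<K$, then $e_f(t)\ge e_f(N)/N>N^{-2}$.
- If $K=N$, the frequencies $t<|k|\le N$ carry energy at least $\epsilon/4$. Then $e_f(t)\ge\epsilon/(4N)\ge N^{-2}$.

Thus $\Gamma\le N^2$.

Finally, a network of width $w$ has at most $(w+1)^L$ linear pieces. So $|\hat f_L(k)|\le C(w+1)^L/|k|$, and $\log k_\epsilon$ is polynomially bounded. Taking $T\ge\log_2k_\epsilon$ in (a), and using (b), gives the last claim. ∎

The NTK pays for $k_\epsilon$, and so does any procedure with a bounded number of steps. Longer training lowers the cost until it reaches $\Lambda_\epsilon$. For the sawtooth, the leap is already exponential.

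**Corollary 6 (Sawtooth).** Every procedure with $T\le B\le2^{L/10}$ has
$$\mathcal R(g_L)\ge\tfrac1{12}-C\,2^{-L/20}.$$

*Proof.* Apply (2) at $t=2^{L/2}$. There the tail is $1/12$ and $e_{g_L}(t)\le2^{1-L/2}$. ∎

**Corollary 7 (Sums of sawtooths).** Let $L\in S\subseteq\{1,\dots,L\}$ and $f_S=L^{-1}\sum_{\ell\in S}g_\ell$. Let $\Delta$ be the largest difference between consecutive elements of $S\cup\{0\}$. For $\epsilon\le1/(48L^2)$, the budget needed for risk $\epsilon$ in $T$ steps is
$$2^{\Theta(\Delta+L/T)},$$
up to factors polynomial in $T$ and $1/\epsilon$.

*Proof.* Let $\epsilon'\le1/(24L^2)$. The summands have disjoint nonzero spectra. The tail is at least $1/(12L^2)$ below $2^{L-1}$, and at most $r^{-3}$ at $2^{L-1}r$ for integers $r\ge1$. Hence $2^{L-1}\le k_{\epsilon'}\le2^L/\epsilon'$.

Every $t\in[1,k_{\epsilon'})$ is within a factor $2^\Delta/\epsilon'$ of some $2^{\ell-1}$ with $\ell\in S$. So $\Lambda_{\epsilon'}\le CL^22^\Delta/\epsilon'$. Conversely, $e_{g_\ell}(t)\le C\min\{2^\ell/t,\,t/2^\ell\}$. If $\Delta\ge2$, summing these bounds at the geometric midpoint of the largest gap gives $\Lambda_{\epsilon'}\ge c2^{\Delta/2}$. For $\Delta=1$ this is trivial. Apply Corollary 5 with $\epsilon'=\epsilon/2$ and $\epsilon'=2\epsilon$. ∎

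Every $f_S$ is a network of depth $L$ and width three with bounded weights, and all have the same bandwidth up to polynomial factors. Their training costs range from polynomial to exponential. Fourier and architectural complexity therefore do not determine the cost of training.

**A procedure that does not know the target.** Let $\mathcal S_R$ consist of the targets
$$f(x)=\sum_{\ell=0}^L\phi_\ell(q_\ell x),\qquad 1=q_0\mid q_1\mid\cdots\mid q_L,$$
where the $\phi_\ell$ are $1$-periodic and $\sum_\ell\operatorname{Lip}(\phi_\ell)\le R$. The depth, the positive integers $q_\ell$ and the readouts $\phi_\ell$ are all unknown.

For example, suppose layer $\ell$ of a network folds $[0,1]$ onto itself $m_\ell$ times at constant speed, with $m_1=2$. The output of that layer is $\tau(m_2\cdots m_\ell\,x)$. Such chains, with a Lipschitz readout at each depth, have the form above. In particular $f_S\in\mathcal S_2$.

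**Theorem 8 (One procedure for folding networks).** For each $B$ and $T\le B$ there is a single procedure, with running time $\operatorname{poly}(B)$, that attains the upper bound of Theorem 3 for every $f\in\mathcal S_M$.

*Proof outline.* Two significant frequencies of comparable size have a ratio with small numerator and denominator. An unknown rescaling of the input preserves that ratio. The procedure therefore searches near small rational multiples of the frequencies it has found. By (1), the search continues up to the reach. ∎

**A stochastic companion.** A *stochastic* procedure makes a different observation. It picks a batch size $n\le B$ and a map $\psi(z,x,y)$ into a unit ball, $1$-Lipschitz in $x$ and in $y$. On fresh inputs it sees
$$\frac1n\sum_{j\le n}\psi\big(U_i\tilde x_j,x_j,f(x_j)\big)+\frac{\xi_i}{\sqrt n}.$$
This covers noisy SGD, down to batch size one, for any loss whose derivative is bounded and Lipschitz in the label. Define
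$$e_f^\sharp(t)=\sup\big\{e_{\vartheta\circ f}(t):\ \vartheta:[-1,1]\to[-1,1]\text{ is $1$-Lipschitz}\big\}.$$

**Proposition 9 (Other losses and small batches).** The two-sided bound of Theorem 3 holds for stochastic procedures, with the reach defined by $e_f^\sharp$ and with $M=\lfloor B^{1/120}\rfloor$.

Every $\vartheta\circ g_L$ has period $2^{1-L}$, so the sawtooth remains exponentially hard.

A *finite-sample* procedure holds a fixed set of $n\le B$ examples $y_j=f(x_j)+\sigma\zeta_j$, with standard Gaussian $\zeta_j$ and $1/B\le\sigma\le1$. At each step it sees $\psi(U_i\tilde x_j,x_j,y_j)+\xi_{ij}/B$ for *every* $j$, where $\psi$ is $1$-Lipschitz in $x$. This covers multi-epoch and full-batch training.

We use the following one-dimensional form of learning with errors (Regev, 2004; Brakerski et al., 2013). Let $Q=2^{L-1}$, and let $s,\alpha_j$ be uniform in $\{0,\dots,Q-1\}$.

> **Assumption.** For every polynomial $p$, no polynomial-time algorithm distinguishes samples $(\alpha_j,\ \alpha_js/Q+\varepsilon_j \bmod 1)$, with $\varepsilon_j\sim N(0,p(L)^{-2})$, from uniform ones with non-negligible advantage.

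**Proposition 10 (Fixed training sets).** Under this assumption, no polynomial-time finite-sample procedure with $L\le B\le\operatorname{poly}(L)$ has $\mathcal R(g_L)\le1/12-1/B$ for all large $L$.

## 6 Discussion

Three quantities govern a compositional target on the circle. The size of its network controls the statistical floor, its bandwidth controls the NTK, and its spectral leap controls training. On the sawtooth, training in our model shares the exponential sub-optimality of the NTK. On the sum of the sawtooths of all depths up to $L$, training removes it, but a polynomial budget then requires $\Omega(L/\log L)$ steps.

**Practical relevance.** Beyond a wide gap, extra depth, normalization and step-size tuning cannot help. A remedy has to fill the gap, for example with auxiliary targets at intermediate scales, or leave the model, for example with a positional encoding whose frequencies are exact.

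**Limitations and future work.** (i) The lower bounds need noise, although for the sawtooth it may be exponentially small. (ii) Outside $\mathcal S_R$, the upper bound uses an architecture built from the target. Neither upper bound says that a default multilayer perceptron succeeds. (iii) The exponents $27$ and $1/60$ are not optimized. (iv) We do not know the right criterion in higher dimension, where a target can reveal some affine parameters and hide others.

## 7 Conclusion

We determined, up to a polynomial change of budget, the best risk that finite-precision training can attain on any bounded target on the circle. Each step extends the learned spectrum by at most a polynomial factor, and progress ends at the first superpolynomial gap. Training can beat the NTK superpolynomially exactly when the bandwidth is superpolynomial in the spectral leap and the inverse accuracy.

---

# Supplementary Material

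## A Two Elementary Tools

*Substitution.* Let $|a|\le1/10$ and let $u$ be uniform on $[0,1]$. Then $u+\langle a,\tilde u\rangle$ is uniform on an interval whose endpoints are within $2|a|$ of $0$ and $1$. For bounded $\Phi$, possibly vector-valued, this gives
$$\Big|\int_0^1\Phi(x)\,dx-\int_0^1\Phi(u+\langle a,\tilde u\rangle)\,du\Big|\le C|a|\sup|\Phi| .\tag{3}$$

*Chain rule.* The total variation distance between two sequentially generated records is at most the sum of the expected distances between their one-step conditional laws. The expectations may be taken under either process. Also, two Gaussians with covariance $I/B^2$ are within total variation $B$ times the distance between their means.

## B The Lower Bound

**Lemma 11 (Approximate affine invariance).** Every procedure satisfies $|\mathcal R(f_a)-\mathcal R(f)|\le CB^3|a|$ for all $a\in\mathbb R^2$.

*Proof.* Losses lie in $[0,4]$, so assume $|a|\le1/10$. Let $A$ be the matrix with $A\tilde u=(u+\langle a,\tilde u\rangle,1)^\top$. Compare two runs with the same coins:

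- The first trains on $f$ and records the observations and the matrices $W_iA$.
- The second trains on $f_a$ and records the observations and the matrices $W_i$.

Suppose the records agree so far. Then the procedure makes the same choices in both runs, and their first layers are $U$ and $UA$. Extend $\psi_0,\psi_1$ constantly in $x$ beyond the endpoints of $[0,1]$. By (3) and the Lipschitz condition, the means of the next observation differ by at most $C|a|$. This costs $CB|a|$ in total variation.

For a row $v$ of $V_i$, the next recorded row has law $N(vA,A^\top A/B^2)$ in the first run and $N(v,I/B^2)$ in the second. Their Kullback–Leibler divergence is
$$\tfrac12\big(\operatorname{tr}A^\top A-2-\log\det A^\top A+B^2|v(A-I)|^2\big)\le C|a|^2(1+B^2|v|^2).$$
By Pinsker's inequality, the update costs $C|a|(\sqrt m+B\|V_i\|_F)$.

The chain rule bounds the distance between the records by $CB^3|a|$. When the records agree, (3) shows that the final losses differ by at most $C|a|$. ∎

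The next lemma is the main estimate. Part (ii) is a Gaussian form of the half-derivative smoothing of the Radon transform.

**Lemma 12 (A statistic sees one scale).** Let $a=\bar a+sG$, where $|\bar a|\le1/2$, $s>0$ and $G\sim N(0,I_2)$. Let $\psi$ map $[0,1]$ into the unit ball of a Hilbert space. For real periodic $g\in L^2$, put $I_g(a)=\int_0^1\psi\,g_a$. Then:

(i) $\mathbb E|I_g(a)-I_g(\bar a)|^2\le C\sum_k(sk)^2|\hat g(k)|^2$.

(ii) If $\hat g(0)=0$, then $\mathbb E|I_g(a)|^2\le C\sum_{k\ne0}|\hat g(k)|^2/(s|k|)$.

*Proof.* Put $\ell(u)=u+\langle\bar a,\tilde u\rangle$ and $Z_u=\langle G,\tilde u\rangle$. We use two comparisons.

- The slope of $\ell$ lies in $[1/2,3/2]$. So $\int_0^1\Phi(\ell(u))\,du\le4\int_0^1\Phi$ for periodic $\Phi\ge0$.
- A centered Gaussian density with variance in $[1/2,2]$ is at most twice the density of $Z\sim N(0,2)$.

By Cauchy–Schwarz and these comparisons, the left side of (i) is at most $8\,\mathbb E\|g(\cdot+sZ)-g\|^2$. Parseval's identity gives (i).

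For (ii), fix $u,v\in[0,1]$ and put $r=u-v$. The covariance matrix of $(Z_u,Z_v)$ has determinant $r^2$ and trace at most $4$. It therefore dominates $(r^2/4)I$. So in law $(Z_u,Z_v)$ is a Gaussian pair $(Y,Y')$, with variances in $[3/4,2]$, plus independent $N(0,r^2/4)$ noise in each coordinate.

Let $g^r$ be the convolution of $g$ with $N(0,s^2r^2/4)$. Averaging over the independent noise gives
$$\mathbb E[g_a(u)g_a(v)]=\mathbb E\big[g^r(\ell(u)+sY)\,g^r(\ell(v)+sY')\big].$$
Bound the absolute value of the product by the mean of the two squares. Then integrate over $u$ at fixed $r$, using both comparisons. Since $|\langle\psi(u),\psi(v)\rangle|\le1$,
$$\mathbb E|I_g(a)|^2\le8\int_{-1}^1\|g^r\|^2dr=8\sum_k|\hat g(k)|^2\int_{-1}^1e^{-\pi^2k^2s^2r^2}dr .$$
The last integral is at most $1/(s|k|)$. ∎

Write $f=f^{\le t}+f^{>t}$ for the splitting of the Fourier series at $t$.

**Lemma 13 (Unresolved frequencies are lost).** Let $a$ be as in Lemma 12. For any fixed $h:[0,1]\to[-1,1]$ and any $t\ge1$,
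$$\mathbb E\|h-f_a\|^2\ge\operatorname{tail}_f(t)-C\Big(\sum_{|k|>t}\frac{|\hat f(k)|^2}{s|k|}\Big)^{1/2}-C\,\mathbb E|a|^{1/2}.$$

*Proof.* Put $p=f^{\le t}$ and $q=f^{>t}$. Then
$$\|h-f_a\|^2\ge2\langle f_a-h,q_a\rangle-\|q_a\|^2=\int_0^1(f^2-p^2)_a-2\langle h,q_a\rangle .$$
Suppose $|a|\le1/10$. The law of $u+\langle a,\tilde u\rangle \bmod 1$ has a density $\varrho\le C$ with $\|\varrho-1\|_{L^1}\le C|a|$. Hence $\|\varrho-1\|\le C|a|^{1/2}$. By M. Riesz's theorem, Fourier partial sums are uniformly bounded operators on $L^4$, so $\|f^2-p^2\|\le C$. Therefore
$$\|h-f_a\|^2\ge\operatorname{tail}_f(t)-C|a|^{1/2}-2|\langle h,q_a\rangle| .$$
For $|a|>1/10$ this inequality is trivial. Take expectations and apply Lemma 12(ii) with $\psi=h$. ∎

*Step L1 (a gap stops training).* Let $a=G/t$. Apply Lemma 12(i) to $f^{\le t}$ and Lemma 12(ii) to $f^{>t}$. For every $\psi$,
$$\mathbb E|I_f(a)-\mathbb EI_f(a)|^2\le Ce_f(t).\tag{4}$$
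Consider a reference run whose observations are computed from the function $\mathbb Ef_a$. Its record consists of the coins, the observations and the $W_i$, and is independent of $G$.

For each $G$, compare this run with the run on $f_a$ by the chain rule, taking expectations under the reference run. The updates have identical conditional laws. For the observations, apply (4) with $\psi(u)=\psi_1(U_i\tilde u,u)$. The total variation distance, averaged over $G$, is at most $CTB\sqrt{e_f(t)}$.

By Lemma 13, the reference predictor has expected loss at least
$$\operatorname{tail}_f(t)-C\sqrt{e_f(t)}-C/\sqrt t$$
against $f_a$. Lemma 11 gives $\mathcal R(f)\ge\mathbb E\mathcal R(f_a)-CB^3/t$. Together these prove (2).

*Step L2 (one scale per step).* Let $\rho=B^{-9}$, and let $G_1,\dots,G_{T+1}$ be independent $N(0,I_2)$ vectors. Put
$$a^{(i)}=\sum_{j\le i}\rho^jG_j,\qquad a=a^{(T+1)}.$$
Given $G_1,\dots,G_{i-1}$, the vector $a$ is an isotropic Gaussian with mean $a^{(i-1)}$ and standard deviation in $[\rho^i,2\rho^i]$. The probability that some $|a^{(i)}|$ exceeds $1/2$ is at most $C\rho^2$.

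In the new reference run, the $i$-th observation, for $1\le i\le T$, is computed from $\mathbb E[f_a\mid G_1,\dots,G_i]$. The record before that observation, together with $G_1,\dots,G_{i-1}$, is independent of $G_i,\dots,G_{T+1}$. Condition on it, which fixes $\psi$. The mean squared discrepancy between the two runs' observation means is then
$$\mathbb E\operatorname{Var}\big(I_f(a)\mid G_1,\dots,G_i\big).$$

Split $f$ at $t=\rho^{-i-2/3}$.

- On the event $|a^{(i)}|\le1/2$, Lemma 12(i) bounds the conditional variance of the low part by $C(t\rho^{i+1})^2=C\rho^{2/3}$.
- On the event $|a^{(i-1)}|\le1/2$, Lemma 12(ii) bounds the second moment of the high part by $C/(t\rho^i)=C\rho^{2/3}$.
- If either event fails, use $|I_f|\le1$.

By the chain rule, applied for fixed $G_1,\dots,G_{T+1}$, the two runs are within average distance $CTB\rho^{1/3}\le C/B$.

The reference predictor and $a^{(T)}$ are jointly independent of $G_{T+1}$. Apply Lemma 13 with $\bar a=a^{(T)}$, $s=\rho^{T+1}$ and $t=\rho^{-T-2}$. Its error terms are $O(\rho^{1/2})$. With Lemma 11 we obtain
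$$\mathcal R(f)\ge\operatorname{tail}_f(B^{9T+18})-C/B.\tag{5}$$

*Step L3 (combine).* Let $K=K_f(B^{27},T)$. If $K=B^{27T}$, use (5), since $9T+18\le27T$. Otherwise $K\ge B^{27}$ and $e_f(K)\le B^{-27}$, and we use (2) at $t=K$. This proves the lower bound of Theorem 3. ∎

## C The Upper Bound

Let $\varphi$ be the density of $N(0,t^{-2})$. Put $g=f*\varphi$ and $h_t=g*\varphi$. Then $|g'|\le t$, $|h_t'|\le t/\sqrt\pi$, and $|h_t^{(j)}|\le Ct^j$ for $j\le3$.

We use one neuron, written $z=x+\langle D,\tilde x\rangle$. The normalized negative gradient of the square loss of $h_t(z)$ is
$$S_t(D)=\frac1t\int_0^1\big(f(x)-h_t(z)\big)h_t'(z)\,\tilde x\,dx .$$
This is an admissible observation, with $\psi_1=\tilde x\,h_t'(z)/t$ and $\psi_0=-h_t(z)\psi_1$.

**Lemma 14 (Energy gives curvature).** There is a symmetric matrix $J_t$ of norm at most $C$ such that, for $|D|\le1/2$,
$$|S_t(D)+tJ_tD|\le C\big(t^2|D|^2+1/t\big),\qquad \lambda_{\min}(J_t)\ge cE_t^3-C/t,$$
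where $E_t=\|g'\|^2/t^2$.

*Proof.* Let $p$ be the periodic extension of a polynomial on $[0,1)$ of degree at most two with bounded coefficients. It has bounded variation, so $\|p(\cdot-y)-p\|_{L^1}\le C|y|$. For $j=1,2$ it follows that
$$\|\varphi^{(j-1)}*(pf)-p\,g^{(j-1)}\|_{L^1}\le C\int|y|\,|\varphi^{(j-1)}(y)|\,dy\le Ct^{j-2}.$$
Since $h_t^{(j)}=g'*\varphi^{(j-1)}$, moving the convolution onto $pf$ gives
$$\int_0^1pfh_t^{(j)}=(-1)^{j-1}\int_0^1p\,g'g^{(j-1)}+O(t^{j-1}).\tag{6}$$

Integration by parts shows that $\int_0^1pgg'$ and $\int_0^1h_t(z)h_t'(z)\tilde x\,dx$ are $O(1)$. By (6) with $j=1$, so is $\int_0^1fh_t'\tilde x$. Taylor expansion of $h_t'(z)$ about $x$ now proves the first bound, with
$$J_t=-t^{-2}\int_0^1fh_t''\,\tilde x\tilde x^\top dx .$$

For a unit vector $v$, (6) with $j=2$ gives
$$v^\top J_tv=\int_0^1\langle v,\tilde x\rangle^2(g'/t)^2dx+O(1/t).$$
The set where $|\langle v,\tilde x\rangle|\le\eta$ has measure at most $4\eta$, and $(g'/t)^2\le1$. Taking $\eta=E_t/8$ bounds the integral below by $E_t^3/128$. ∎

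*Step U1 (scales).* Let $K=K_f(M,T)$, $r_i=M^{34+i}$ and $t_i=4\pi Mr_i$. Let $n\ge0$ be the first index with $r_n\ge K$. Then $n\le T$.

For $i<n$, (1) at $r_i$ places energy at least $1/(2M)$ on frequencies with $1/(4M^2)\le2\pi|k|/t_i\le1$. Since
$$E_t=\sum_k|\hat f(k)|^2(2\pi k/t)^2e^{-(2\pi k/t)^2},$$
we get $E_{t_i}\ge cM^{-5}$. Hence $\lambda_{\min}(J_{t_i})\ge cM^{-15}$.

*Step U2 (iteration).* Start with $V_0=(1,0)$ and $U_0=W_0$. At step $i<n$, observe a noisy value $\hat S$ of $S_{t_i}(D_i)$. Let $V_{i+1}$ be $J_{t_i}^{-1}\hat S$, written as a row and projected onto the unit ball. Set $U_{i+1}=U_i+W_{i+1}/t_i$. Any remaining steps are idle.

Except with probability $CTe^{-M^2/2}$, all the vectors $\Xi_i/B$ and $\xi_i/B$ have norm at most $M^{-59}$. On this event we claim that
$$t_i|D_i|\le M^{-17}\qquad(0\le i\le n).$$
This holds for $i=0$. If it holds for some $i<n$, Lemma 14 gives
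$$|J_{t_i}^{-1}\hat S+t_iD_i|\le CM^{15}M^{-34}.$$
So the projection is inactive and $t_i|D_{i+1}|\le CM^{-19}$. Since $t_{i+1}=Mt_i$, the claim follows.

*Step U3 (output).* Output $h_{t_n}$. We have $|h_{t_n}(z)-h_{t_n}(x)|\le M^{-17}$, and
$$\|f-h_{t_n}\|^2\le\operatorname{tail}_f(K)+(2\pi K/t_n)^4\le\operatorname{tail}_f(K)+M^{-4}.$$
This proves the upper bound of Theorem 3. ∎

*Step U4 (Remark 4).* Replace $J_{t_i}^{-1}$ by a small constant. While $d=t_i|D|\le M^{-17}$, Lemma 14 bounds the next value of $d$ by
$$(1-cM^{-15})\,d+CM^{-34}.$$
This preserves $d\le M^{-17}$. After $M^{16}$ steps it gives $d\le CM^{-19}$, which is what Step U2 needs.

## D Proof of Theorem 8

*Step F1 (arithmetic of the spectrum).* By Cauchy–Schwarz, $\sum_{j\ne0}|\hat\phi_\ell(j)|\le\operatorname{Lip}(\phi_\ell)$. Hence $\sum_k|\hat f(k)|\le2M$.

Call $k\ge1$ *heavy* if $|\hat f(k)|\ge M^{-4}$. The other positive frequencies and their negatives have total energy at most $2M^{-3}$.

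Let $q$ be the largest $q_\ell$ dividing $k$. Since $|\hat\phi_\ell(j)|\le\operatorname{Lip}(\phi_\ell)/|j|$, we have $|\hat f(k)|\le Mq/k$. So a heavy $k$ equals $jq$ with $j\le M^5$.

Suppose $k=jq$ and $k'=j'q'$ are heavy and $1\le k'/k\le M^4$. If $q\mid q'$, then $k'/k=(j'q'/q)/j$. Otherwise $q'\mid q$, and $k'/k=j'/(jq/q')$. In both cases $k'/k$ is a ratio of integers at most $M^9$.

*Step F2 (the search).* Take $V_0=(1,0)$ and $U_0=W_0$, and freeze the neuron $z=wx+b$. Put
$$F(\nu)=\int_0^1f(x)e^{-2\pi i\nu z}dx,\qquad \nu\in M^{-5}\mathbb Z .$$
One observation measures up to $M^{40}$ values of $F$, each scaled by $M^{-20}$. Except with probability $C/M$, every standard Gaussian coordinate in the run has modulus at most $M$. We work on this event. Then $|w-1|,|b|\le M^{-59}$, and all measurements of $F$ have error at most $2M^{-39}$.

Keep a list $\mathcal L$, initially $\{1\}$. At each step, measure $F$ at $0$ and at every grid point within $2/M$ of some $\nu n_1/n_2$, where $\nu\in\mathcal L$ and $1\le n_1,n_2\le M^9$. Add to $\mathcal L$ the points whose measured modulus is at least $M^{-4}/2$.

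Parseval's identity on an interval of length $M^5/w$ gives $\sum_\nu|F(\nu)|^2\le2M^5$. So $|\mathcal L|\le33M^{13}$, and each step measures at most $CM^{35}$ values. The procedure aborts if the list exceeds this size.

*Step F3 (the search succeeds).* Let $\nu_k$ be the grid point nearest $k/w$. Then $\nu_1=1$ and $|\nu_kw-k|\le M^{-5}$. For heavy $k$ we have $|F(\nu_k)|\ge M^{-4}-2\pi M^{-5}$. So $\nu_k$ enters the list once it is measured.

Let $K=K_f(M,T)$. We show by induction that after $i$ steps the list contains $\nu_k$ for every heavy $k\le\min\{M^i,K\}$. This is true for $i=0$. Let $k'\le\min\{M^{i+1},K\}$ be heavy.

- If $k'\le M^4$, take $k=1$.
- Otherwise apply (1) at $t=k'/(2M^2)$. Since $1/(2M)>2M^{-3}$, there is a heavy $k\in[k'/(4M^3),\,k'/M]$.

In both cases $\nu_k$ is already listed, and $k'/k$ is a ratio of integers at most $M^9$. Also $|\nu_{k'}-\nu_kk'/k|\le2/M$. So $\nu_{k'}$ is measured at the next step.

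*Step F4 (the fit).* Consider the functions
$$h(z)=\operatorname{Re}\sum_{\nu\in\mathcal L\cup\{0\}}c_\nu e^{2\pi i\nu z},\qquad \sum_\nu|c_\nu|\le2M .$$
The loss of $h$ is
$$\|f\|^2-2\operatorname{Re}\sum_\nu c_\nu\overline{F(\nu)}+\int_0^1h(wx+b)^2dx .$$
Replace $F$ by its measured values and the last term by $\int_0^1h^2$. By (3), this changes the loss by at most $CM^{-38}$. Up to the constant $\|f\|^2$, the result is a known convex quadratic. Minimize it to accuracy $M^{-3}$, and clip the output to $[-1,1]$.

One feasible choice is $c_0=\hat f(0)$ and $c_{\nu_k}=2\hat f(k)e^{-2\pi i\nu_kb}$ for heavy $k\le K$. The resulting predictor is uniformly within $CM^{-4}$ of the corresponding part of the Fourier series of $f$. Its loss is at most $\operatorname{tail}_f(K)+CM^{-3}$, and the same bound follows for the output.

All frequencies have $O(T\log M)$ bits, so the running time is $\operatorname{poly}(B)$. ∎

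## E Stochastic Gradients

**Proof of Proposition 9.** An observation has the law of the average of $n$ independent vectors $\psi+\xi$, with $\xi$ standard Gaussian. Let $\gamma$ be the standard Gaussian measure, and put
$$\Phi(v)=e^{\langle v,\cdot\rangle-|v|^2/2}\in L^2(\gamma).$$
The density of $\psi+\xi$ with respect to $\gamma$ is the mean of $\Psi=\Phi\circ\psi$. Since $\langle\Phi(v),\Phi(v')\rangle=e^{\langle v,v'\rangle}$, the map $\Phi$ is bounded and Lipschitz on the unit ball, with absolute constants.

Under two data distributions, the observations are therefore within total variation $B$ times the $L^2(\gamma)$ distance between the means of $\Psi$. This is the property of observations used in Section B, and Lemma 11 follows as before. In the reference runs, draw each example independently from the corresponding mixture of the laws of $(x,f_a(x))$.

Write
$$\Psi(z,x,y)=\Psi(z,x,-1)+\int_{-1}^1\partial_y\Psi(z,x,r)\,\mathbf 1\{y>r\}\,dr .$$
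Apply the variance bounds of Section B to each function $\mathbf 1\{f>r\}$, and use Cauchy–Schwarz in $r$. Step L2 is unchanged. In (4), the right side becomes $C\int_{-1}^1e_{\mathbf 1\{f>r\}}(t)\,dr$.

Let $(\chi_j)_{j\ge0}$ be the orthonormal cosine basis of $L^2[-1,1]$, and put $\vartheta_j(y)=\int_{-1}^y\chi_j$. Each $\vartheta_j$ is $1$-Lipschitz and bounded by $C/(j+1)$. Adding a constant to a function does not change its energy near $t$. So Parseval's identity in $r$ gives
$$\int_{-1}^1e_{\mathbf 1\{f>r\}}(t)\,dr=\sum_je_{\vartheta_j\circ f}(t)\le\sum_j\min\Big\{e_f^\sharp(t),\frac{C}{(j+1)^2}\Big\}\le C\sqrt{e_f^\sharp(t)} .$$
Also $e_f\le e_f^\sharp$. Hence (2) holds with $e_f^\sharp(t)^{1/4}$ in place of $\sqrt{e_f(t)}$, which suffices for Step L3.

For the upper bound, at stage $i$ choose $\vartheta$ with $e_{\vartheta\circ f}(r_i)>1/M$. Use $\vartheta\circ f$ in place of $f$ in $S_{t_i}$, halving the integrand to make it admissible. By Hoeffding's inequality, batches of size $\lfloor B\rfloor$ give errors at most $CM^{-59}$ at all stages, except with probability $C/M$. Steps U1 and U2 apply, and Step U3 uses $f$ itself. ∎

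**Proof of Proposition 10.** Lemma 11 holds for finite-sample procedures. Indeed, by (3) we can couple the two training sets so that $x_j=u_j+\langle a,\tilde u_j\rangle$ and the labels agree for all $j$, except with probability $Cn|a|$. Each observation then costs $CB\sqrt n\,|a|$ in total variation. The updates are treated as before.

Suppose a procedure as in the statement exists, and take a polynomial $p\ge B^5$. Given challenge samples $(\alpha_j,\beta_j)$, draw $r_j$ uniformly from $[0,1)$ and set
$$u_j=(\alpha_j+r_j)/Q,\qquad y_j=\tau(\beta_j+r_j)+\sigma\zeta_j .$$
Train on $n$ of these pairs. On polynomially many fresh samples, estimate the predictor's squared error against $\tau(\beta+r)$. Accept if the estimate is below $1/12-1/(8B)$.

If the challenge is uniform, then $\tau(\beta+r)$ is independent of $u$ and has variance $1/12$. So the test accepts with negligible probability.

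Otherwise, $s\le Q/p$ with probability at least $1/p$. Fix such an $s$, and put $a=(s/Q,0)$. Then
$$(g_L)_a(u_j)=\tau\big(r_j+\alpha_js/Q+sr_j/Q\big),$$
which is within $2(|\varepsilon_j|+1/p)$ of $\tau(\beta_j+r_j)$. The training set is therefore within total variation $Cn/(p\sigma)\le CB^{-3}$ of a noisy sample from $(g_L)_a$.

By Lemma 11, the expected test error is at most $1/12-1/(2B)$. By Markov's inequality, the test error is at most $1/12-1/(4B)$ with probability at least $3/B$. The test thus has advantage $\Omega(1/(pB))$, contradicting the assumption. ∎

## References

- Abbe, E., and Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.
- Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. (2022). The merged-staircase property. *COLT*.
- Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
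- Abbe, E., and Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
- Bietti, A., and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. (2013). Classical hardness of learning with errors. *STOC*.
- Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Ganguli, A., and Constantinescu, E. (2026). A function-space dichotomy for compositional learning: exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382.
- Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Lefébure, M., and Cohen, L. D. (2001). Image registration, optical flow and local rigidity. *J. Math. Imaging Vision*.
- Lucas, B., and Kanade, T. (1981). An iterative image registration technique with an application to stereo vision. *IJCAI*.
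- Malach, E., and Shalev-Shwartz, S. (2019). Is deeper better only when shallow is good? *NeurIPS*.
- Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. (2021). The connection between approximation, depth separation and learnability in neural networks. arXiv:2102.00434.
- Ng, A. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- Regev, O. (2004). New lattice-based cryptographic constructions. *J. ACM*.
- Ren, Y., Wang, Z., and Lee, J. D. (2026). Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
- Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *JMLR*.
- Takhanov, R., et al. (2023). Gradient descent fails to learn high-frequency functions and modular arithmetic. arXiv:2310.12660.
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
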